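\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact Line Search in Hilbert Spaces: A Sign Obstruction for Deterministic Conjugate Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact line search along the directions $d_k=-g_k+\beta_kd_{k-1}$, where $\beta_k$ is any deterministic function of the points, values and subgradients seen so far. For every rule with $\beta_k\ge0$ and every infinite-dimensional Hilbert space, we construct a continuously differentiable, Lipschitz, coercive convex function on which the method never removes more than one percent of the initial error. The result also covers the Polak--Ribi\`ere rule and arbitrary deterministic restarts. In $\R^n$, with $n$ large, the same stagnation lasts for exponentially many iterations on a $C^\infty$ convex function. Its Lipschitz constant and level set are bounded independently of $n$, and the initial error is an absolute constant; no bound on the curvature is imposed. The sign restriction cannot be dropped: a rule that allows negative coefficients minimizes every continuous convex function with a bounded initial level set.
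\end{abstract}

\section{Introduction}

A basic way to minimize a function is to choose a direction from first-order information and move to the best point in that direction. Wei and He \cite{WH} studied this scheme for nonsmooth functions on a Hilbert space, taking a negative proximal subgradient as the direction. They showed that the subgradients tend to zero when the function is bounded below and uniformly prox-regular and its subdifferential satisfies a Lipschitz condition. For differentiable convex functions with a bounded level set they removed the Lipschitz condition, but only in finite dimensions. That condition excludes even the absolute value. It is therefore natural to ask which search directions work in a Hilbert space without it.

The first candidates are the conjugate gradient directions
\begin{equation}\label{cg}
d_k=-g_k+\beta_kd_{k-1},
\end{equation}
where $g_k$ is a gradient or subgradient. Many formulas for $\beta_k$ are in use (cf.\ \cite{HS,FR,PR,DY}). For functions with Lipschitz gradient, Powell \cite{Po} recommended keeping $\beta_k$ nonnegative, and Gilbert and Nocedal \cite{GN} proved convergence of the Polak--Ribi\`ere method with this safeguard. For nonsmooth convex functions, Wolfe \cite{Wo} and Lemar\'echal \cite{Le} introduced conjugate subgradient methods, with restarts or bundles and with special line searches. More recently, Bethke, Griewank and Walther \cite{BGW} showed that a version of Wolfe's method can converge only to Clarke stationary points.

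The closest negative results that we know concern particular methods. Steepest descent can jam at a kink \cite{Wo,AO}, and its iterates can fail to converge for a smooth coercive convex function on the plane, although the values converge to the minimum \cite{BP}. Das Gupta, Freund, Sun and Taylor \cite{DFST} computed worst cases for a few steps of the Fletcher--Reeves and Polak--Ribi\`ere methods on smooth strongly convex functions. Such results leave open whether a better formula, or a better restart policy, would succeed.

We treat all deterministic rules at once and show that the sign of $\beta_k$ is an obstruction.
\begin{itemize}
\item In infinite dimensions, every rule with $\beta_k\ge0$ fails under exact line search on some continuously differentiable, Lipschitz, coercive convex function (Theorem \ref{main}). The gradients and line minimizers are unique, so the failure does not depend on how ties are broken.
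\item In $\R^n$, for large $n$, every such rule can be held near its initial value for $e^{c_1n}$ iterations, where $c_1>0$ is an absolute constant. The Lipschitz constant of the function and the size of its level set stay bounded, and the initial error is fixed (Theorem \ref{finite}).
\item If negative coefficients are allowed, there is a rule that minimizes every continuous convex function with a bounded initial level set. With suitable parameters it attains the optimal dimension-free rate for Lipschitz functions (Theorem \ref{positive}).
\end{itemize}
The first two statements are the contribution of this paper. Their proof uses a resisting oracle in the sense of Nemirovski and Yudin \cite{NY}, but the usual oracles cannot give them, because the subgradient method solves our examples at a dimension-free rate. The third statement is a short adaptation of known arguments \cite{Sh,DT,NGGD}. It is included to show that neither the recursion \eqref{cg} nor the exact line search is an obstacle by itself.

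Section 2 contains the notation, the algorithm and two standard tools. The construction and the three theorems are in Section 3. Section 4 describes the limits of the results.

\section{Preliminaries}

Let $H$ be a real Hilbert space with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. Weak convergence is written $\rightharpoonup$. Let $f:H\to\R$ be continuous and convex. Then $f$ is uniformly prox-regular, and its proximal subdifferential is
\[
\partial f(x)=\{g\in H: f(x')\ge f(x)+\ip{g}{x'-x}\ \text{ for all }x'\in H\}.
\]
If $f$ is Fr\'echet differentiable everywhere, then $\nabla f$ is norm continuous (cf.\ \cite{Ph}). Given $x_0\in H$, we assume that the level set $\Omega:=\{x:f(x)\le f(x_0)\}$ is bounded.

\medskip
\noindent\textbf{Algorithm CG.} Let $x_0$ and $g_0\in\partial f(x_0)$ be given.

Step 1: Put $k:=0$.

Step 2: Stop if $g_k=0$. Otherwise put $d_0:=-g_0$ if $k=0$; if $k\ge1$, choose $\beta_k\in\R$ and define $d_k$ by \eqref{cg}.

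Step 3: Put $x_{k+1}:=x_k+t_kd_k$, where $t_k$ minimizes $f(x_k+td_k)$ over $t\ge0$. Choose $g_{k+1}\in\partial f(x_{k+1})$ with $\ip{g_{k+1}}{d_k}=0$. Increase $k$ by one and go to Step 2.

\medskip
Since $\ip{g_k}{d_k}=-\|g_k\|^2<0$, the point $x_{k+1}$ minimizes $f$ on the whole line $x_k+\R d_k$. The subgradient required in Step 3 therefore exists, by the sum rule. For differentiable $f$ it is $\nabla f(x_{k+1})$, and Algorithm CG is the usual nonlinear conjugate gradient method. The choice $\beta_k=0$ is steepest descent, for which the following is known (cf.\ \cite[Theorem 3.4]{WH}).

\begin{theorem}\label{known}
Let $f:\R^n\to\R$ be convex and differentiable, and let $\Omega$ be bounded. If $\beta_k=0$ for all $k$, then Algorithm CG stops at a minimizer or has a subsequence converging to one.
\end{theorem}

Our first tool is the \emph{smooth maximum} (cf.\ \cite{Az}). For $\varepsilon>0$, take an even convex $C^\infty$ function $\vartheta_\varepsilon$ with $\vartheta_\varepsilon(t)=|t|$ for $|t|\ge\varepsilon$, and put $M_\varepsilon(s,t):=\frac12(s+t+\vartheta_\varepsilon(s-t))$. This function is convex and $C^\infty$. Its partial derivatives are nonnegative and have sum one. It equals $\max\{s,t\}$ when $|s-t|\ge\varepsilon$, and by monotonicity
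\begin{equation}\label{smax}
\max\{s,t\}\le M_\varepsilon(s,t)\le\max\{s,t+\varepsilon\}.
\end{equation}

The second tool is the bound for spherical caps \cite[Lemma 2.2]{Ba}. If $e$ is uniformly distributed on the unit sphere of an $r$-dimensional subspace, $\|h\|\le1$ and $0<\varepsilon<1$, then
\begin{equation}\label{cap}
\mathrm{Prob}\{|\ip{e}{h}|>\varepsilon\}\le2\exp(-r\varepsilon^2/2).
\end{equation}

\section{Conjugate Gradient Methods with Exact Line Search}

We begin by specifying the methods under consideration.

\begin{definition}
A \emph{rule} assigns a real number $\beta_k$ to every list $(x_j,f_j,g_j)_{j=0}^k$ in $H\times\R\times(H\setminus\{0\})$ with $k\ge1$. In Algorithm CG it is applied with $f_j=f(x_j)$. The rule is of \emph{nonnegative type} if $\beta_k\ge0$ whenever $\|g_0\|=\dots=\|g_k\|=1$.
\end{definition}

No continuity is required. A rule may use all earlier directions and step lengths, since these can be recovered from the list.

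Fix a rule of nonnegative type. We shall present it with triples $(x_k,f_k,g_k)$, one at a time, and find a function that fits them afterwards. Each $g_k$ will be a unit vector orthogonal to $d_{k-1}$. The unit directions $u_k:=d_k/\|d_k\|$ then satisfy
\begin{equation}\label{turn}
u_k=\cos\theta_k\,u_{k-1}-\sin\theta_k\,g_k,\qquad 0<\theta_k\le\pi/2,
\end{equation}
where $\cot\theta_k=\beta_k\|d_{k-1}\|$. For $k=0$ we use \eqref{turn} with $\theta_0=\pi/2$ and an auxiliary unit vector $u_{-1}\perp g_0$. By \emph{step $k$} we mean choosing $g_k$, learning $\theta_k$ from the rule, and then choosing $x_{k+1}$ and $f_{k+1}$. The construction must work for all possible angles.

The iterates will stay near the vertices of a polygonal path inscribed in the unit sphere. Near each vertex, a run of very short steps turns the direction until it lies almost entirely in a new subspace. The next line search then runs along a chord on which the function barely decreases. We call such a group of steps a \emph{round}. Throughout,
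\[
\kappa:=10^{-4},\qquad q:=\kappa^3,\qquad \mu:=q^3/100,\qquad \delta:=q^4,\qquad I:=4\kappa^{-6}.
\]

\medskip
\noindent\textbf{The gradients of one round.}
A round starts from a unit vector $a$, which is the latest direction, a vector $z\perp a$ with $0.99\le\|z\|^2\le1$, and orthonormal vectors $e_0,\dots,e_I$ orthogonal to $a$ and $z$. Its directions have the form
\begin{equation}\label{form}
u=\xi a-qYz+y,\qquad y=\sum_{r=0}^I y^{(r)}e_r,
\end{equation}
beginning with $\xi=1$, $Y=0$ and $y=0$.

Suppose that $u_{k-1}$ is given by \eqref{form} with $\xi>\kappa^2$. Let $r\ge1$ be the least index with $y^{(r)}\le\kappa\xi/2$. Let $\alpha$ be the largest number in $[0,\sqrt\kappa\,]$ for which
\[
\nu:=\frac{q^2\|z\|^2Y+y^{(r)}+\alpha y^{(0)}}{\xi}\le\kappa .
\]
Define
\begin{equation}\label{grad}
g_k:=\frac{\nu a+qz-e_r-\alpha e_0}{\varrho},
\end{equation}
where $\varrho$ is the norm of the numerator. The round ends with the first step whose new direction has $\xi\le\kappa^2$. It may go on forever.

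\begin{proposition}\label{round}
The round is well defined. At each step, $\nu\ge0$, $1\le\varrho\le1+\kappa$ and $g_k\perp u_{k-1}$. Moreover:

{\rm(i)} If $j$ and $k$ are steps of the round, then
\[
\ip{g_k}{u_j}\ge0\ \text{ for } j<k,\qquad
\ip{g_k}{u_j}\le-\tfrac12q^2\sin\theta_j\ \text{ for } j\ge k .
\]

{\rm(ii)} The angles of the round have sum at most $2\kappa^{-3}$. If the round never ends, then $g_k$ converges in norm.

{\rm(iii)} If the round ends, its final direction satisfies
\[
-\kappa\le\xi\le\kappa^2,\qquad 0.99\le Y\le1.02/\kappa,\qquad -\xi Y\le0.52,\qquad \|y\|\ge0.99 .
\]
\end{proposition}

\begin{proof}
Put $\sigma:=\sin\theta_k/\varrho$. By \eqref{turn}, the coefficients of $u_k$ are
\begin{equation}\label{update}
\xi^+=\xi\cos\theta_k-\sigma\nu,\qquad Y^+=Y\cos\theta_k+\sigma,\qquad
y^+=y\cos\theta_k+\sigma(e_r+\alpha e_0).
\end{equation}
As long as the steps are defined, it follows that
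\[
y^{(r)}\ge0\ \ (0\le r\le I),\qquad Y=\sum_{r\ge1}y^{(r)},\qquad y^{(0)}\le\sqrt\kappa\,Y,\qquad \xi^+\ge-\kappa\sigma .
\]
In particular $\nu\ge0$, which gives the bounds on $\varrho$.

At every step either $\nu=\kappa$ or $\alpha=\sqrt\kappa$, so $\kappa\le\nu+\sqrt\kappa\,\alpha$. Hence $W:=\xi+\kappa Y-\sqrt\kappa\,y^{(0)}$ satisfies $W^+\le W\cos\theta_k$. It starts at one, so it never exceeds one, and
\begin{equation}\label{Ybound}
\kappa Y\le1+\kappa+\sqrt\kappa\le1.02 .
\end{equation}
Now let $\xi>\kappa^2$. The index $r$ exists, since otherwise $\|y\|^2>I\kappa^6/4=1$. The value $\alpha=0$ is admissible, since $q^2Y/\xi\le1.02\kappa^3<\kappa/2$. Thus the next step is defined. The definition of $\nu$ says exactly that $g_k\perp u_{k-1}$.

(i) By \eqref{update}, the ratio $Y/\xi$ and all the ratios $y^{(r)}/\xi$ are nondecreasing while $\xi$ stays positive. For fixed $k$, the quotient $\ip{g_k}{u_j}/\ip{a}{u_j}$ is therefore nonincreasing in $j\le k-1$. It vanishes at $j=k-1$, which proves the first inequality. By \eqref{grad}, any two gradients of the round have inner product at least $q^2\|z\|^2/(1+\kappa)^2\ge q^2/2$. The second inequality follows from \eqref{turn} by induction on $j$, starting from $\ip{g_k}{u_{k-1}}=0$.

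(ii) Each nonfinal step increases $Y/\xi$ by at least $\sigma\ge\theta_k/1.6$, and after such a step $Y/\xi\le1.02\kappa^{-3}$. Adding $\pi/2$ for a possible final step gives the bound on the angles.

If the round never ends, all the ratios above are monotone and bounded, so they converge. The index $r$ is nondecreasing and hence eventually constant. The ratio $y^{(0)}/\xi$ is positive after the first step. Therefore $\alpha$ and $\nu$ converge, and so does $g_k$.

(iii) The bounds on $\xi$ and the upper bound on $Y$ are already known. For the final step, \eqref{update} and \eqref{Ybound} give
\[
-\xi^+Y^+\le\kappa\sigma(Y\cos\theta_k+\sigma)\le1.02\sin\theta_k\cos\theta_k+\kappa\le0.52 .
\]
The final direction also satisfies $(1+\kappa)Y^2\ge\|y\|^2=1-\xi^2-q^2Y^2\|z\|^2\ge1-2\kappa^2$, which gives the lower bounds on $Y$ and $\|y\|$.
\end{proof}

\medskip
\noindent\textbf{The polygonal path.}
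We now join rounds $m=0,1,\dots$ by means of unit vectors $p_m$. Write
\[
\Delta_m:=p_{m+1}-p_m,\qquad s_m:=\|\Delta_m\|,\qquad a_m:=\Delta_m/s_m,\qquad z_m:=\tfrac12(p_m+p_{m+1}).
\]
Then $z_m\perp a_m$ and $\|z_m\|^2=1-s_m^2/4$. Start with unit vectors $p_{-1}$ and $p_0$ at distance $2q$, and put $u_{-1}:=a_{-1}$ and $V_{-1}:=\mathrm{span}\{p_{-1},p_0\}$.

For round $m$ we need a subspace $E_m$ of dimension $I+1$ such that
\begin{equation}\label{fresh}
E_m\perp V_{m-1},\qquad |\ip{e}{h}|\le\delta\|e\|\|h\|\quad\text{for all }e\in E_m,\ h\in V_l,\ l<m .
\end{equation}
Such subspaces will be supplied in the proofs of the theorems. Run the round with $a=a_{m-1}$, $z=z_{m-1}$ and an orthonormal basis of $E_m$. All its gradients and directions lie in
\[
V_m:=\mathrm{span}\{p_{m-1},p_m\}+E_m .
\]
If the round ends, take its final direction as
\[
a_m=\xi_ma_{m-1}-qY_mz_{m-1}+y_m,
\]
and put $p_{m+1}:=p_m+s_ma_m$, where
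\begin{equation}\label{chord}
s_m:=-2\ip{p_m}{a_m}=2qY_m\|z_{m-1}\|^2-\xi_ms_{m-1}.
\end{equation}
Then $p_{m+1}$ is a unit vector in $V_m$. The next two propositions apply to any finite or infinite run of this construction.

\begin{proposition}\label{polygon}
We have $1.9q\le s_m\le3q/\kappa$, so $\|z_m\|^2\ge0.99$. Every gradient $g_k$ of round $m$ satisfies
\begin{equation}\label{support}
\ip{g_k}{p_m}\ge q/2,\qquad \ip{g_k}{p_l-p_m}\le-\mu\quad\text{whenever } l\ge0 \text{ and } |l-m|\ge2 .
\end{equation}
\end{proposition}

\begin{proof}
The bounds on $s_m$ follow by induction from \eqref{chord} and Proposition \ref{round}(iii). The first inequality in \eqref{support} holds because $\varrho\ip{g_k}{p_m}=\nu s_{m-1}/2+q\|z_{m-1}\|^2$.

Put $\zeta_m:=qY_ms_m$. Then
\begin{equation}\label{edge}
\Delta_m=s_m\xi_ma_{m-1}-\zeta_mz_{m-1}+s_my_m,\qquad
-1.05q\le s_m\xi_m\le3\kappa q,\qquad q^2\le\zeta_m\le4\kappa q .
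\end{equation}
For the lower bound on $s_m\xi_m$, use \eqref{chord} to get $-s_m\xi_m\le2q\cdot0.52+\kappa^2s_{m-1}$. The other bounds are immediate.

\emph{Later vertices.} Let $J_m:=\{p_m+t\Delta_m:0.1\le t\le1.1\}$. This segment contains $z_m$ and $p_{m+1}$. By \eqref{edge},
\[
p_m+t\Delta_m=(1-t\zeta_m)z_{m-1}+\Big(\frac12+t\,\frac{s_m\xi_m}{s_{m-1}}\Big)\Delta_{m-1}+ts_my_m .
\]
For $0.1\le t\le1.1$, the coefficient of $\Delta_{m-1}$ lies in $[-0.12,0.52]$. On the other hand, $J_{m-1}=z_{m-1}+[-0.4,0.6]\Delta_{m-1}$. Hence every point of $J_m$ has the form
\begin{equation}\label{contract}
\lambda x+e,\qquad x\in J_{m-1},\quad 0\le\lambda\le1-q^2/10,\quad e\in E_m,\quad\|e\|\le1 .
\end{equation}
For $A\ge q/2$ we have $(1-q^2/10)A+\delta\le A-\mu$. By \eqref{fresh}, \eqref{contract} and induction, we obtain the following fact.

\begin{quote}
$(*)$ If $h\in V_m$ is a unit vector, $A\ge q/2$, and $\ip{h}{\cdot}\le A$ on $J_m$, then $\ip{h}{\cdot}\le A-\mu$ on $J_j$ for every $j>m$.
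\end{quote}

Proposition \ref{round}(i) gives $\ip{g_k}{a_m}<0$. So $(*)$ applies with $h=g_k$ and $A=\ip{g_k}{p_m}$, and it proves \eqref{support} for $l\ge m+2$. Applying $(*)$ to $h=-p_l\in V_{l-1}$ and $A=1/2$, we also get
\begin{equation}\label{half}
\ip{p_l}{z_j}\ge-1/2\qquad(j\ge l\ge0).
\end{equation}

\emph{Earlier vertices.} Fix $l\ge0$. For $j\ge l$ put
\[
A_j:=\ip{a_j}{p_{j+1}-p_l},\qquad B_j:=\ip{z_j}{p_{j+1}-p_l},
\]
so that $A_l=s_l$ and $B_l=0$. Let $j>l$. Projecting onto $E_{j-1}$ shows that
\[
\|p_j-p_l\|\ge s_{j-1}\|y_{j-1}\|-\delta\ge1.8q .
\]
By \eqref{edge}, $\|\Delta_j-s_jy_j\|\le1.1q$. Since the vertices are unit vectors,
\begin{equation}\label{Bbound}
2B_j=\|p_j-p_l\|^2+\ip{p_j-p_l}{\Delta_j}\ge1.8q\,(1.8q-1.1q)-\delta\ge q^2 .
\end{equation}

We claim that $0\le A_j\le s_j+q/10$ for all $j\ge l$. This holds for $j=l$. Assume it for $j-1$, and put $\eta_j:=-\ip{y_j}{p_l}$, so that $|\eta_j|\le\delta$. Then
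\[
A_j=s_j+\xi_jA_{j-1}-qY_jB_{j-1}+\eta_j\le s_j+4\kappa q+\delta\le s_j+q/10 .
\]
Substituting \eqref{chord} and $B_{j-1}=\|z_{j-1}\|^2-\ip{z_{j-1}}{p_l}$ into the same identity gives
\[
A_j=qY_j\big(\|z_{j-1}\|^2+\ip{z_{j-1}}{p_l}\big)+\xi_j(A_{j-1}-s_{j-1})+\eta_j .
\]
The first term is at least $0.4q$, by \eqref{half}. The second is at least $-\kappa^2s_{j-1}\ge-3\kappa q$ if $\xi_j\ge0$, and at least $-\kappa q/10$ if $\xi_j<0$. Hence $A_j\ge0$, and the claim follows.

For $l\le m-2$, formulas \eqref{grad}, \eqref{fresh} and \eqref{Bbound} now yield
\[
\varrho\ip{g_k}{p_m-p_l}\ge\nu A_{m-1}+qB_{m-1}-2\delta\ge q^3/2-2\delta\ge\varrho\mu .\qedhere
\]
\end{proof}

\medskip
\noindent\textbf{The iterates and their values.}
A differentiable function has only one gradient at a point, so the steps of a round must have positive lengths. Put
\[
\omega:=\kappa/20,\qquad Q:=8/(q^2\omega),\qquad P:=2\kappa^{-3}/\omega .
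\]
Let $\Theta_k$ be the sum of the angles of the current round up to and including step $k$. Call step $k$ \emph{marked} if $(\Theta_k-\theta_k,\Theta_k]$ contains a multiple of $\omega$. By Proposition \ref{round}(ii), a round has at most $P$ marked steps.

Round $m$ receives a budget $\Lambda_m>0$, beginning with $\Lambda_0:=\mu/10$. For its steps define
\[
b_k:=2^{-k-1}(1+Q)^{-P}\Lambda_m+
\begin{cases}Q\sum_{j<k}b_j&\text{if $k$ is marked},\\ 0&\text{otherwise},\end{cases}
\qquad \gamma_k:=\tfrac14q^2b_k\sin\theta_k ,
\]
where the sum runs over the earlier steps of the same round. The numbers $b_k$ of round $m$ have sum at most $\Lambda_m$. If the round ends with step $N$, put $\Lambda_{m+1}:=\gamma_N/8$.

Let $L_k:=s_m$ if $k$ is the final step of round $m$, and $L_k:=b_k$ otherwise. Define
\[
x_0:=p_0,\qquad f_0:=q/4,\qquad x_{k+1}:=x_k+L_ku_k,\qquad f_{k+1}:=f_k-\gamma_k .
\]
All these quantities are available at step $k$. Since $\Lambda_{m+1}\le\Lambda_m/8$, we have $\sum_k\gamma_k\le\sum_kb_k\le\mu/5$. Hence $L_k\ge b_k$, and for each step $k$ of round $m$,
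\begin{equation}\label{close}
\|x_k-p_m\|\le\mu/5,\qquad q/4-\mu/5\le f_k\le q/4 .
\end{equation}

\begin{proposition}\label{gaps}
For any two steps $i\ne k$,
\[
D(i,k):=f_i-f_k-\ip{g_k}{x_i-x_k}\ge\tfrac12\gamma_{\min\{i,k\}} .
\]
\end{proposition}

\begin{proof}
If the rounds of $i$ and $k$ differ by at least two, then \eqref{support} and \eqref{close} give $D(i,k)\ge2\mu/5$, which is enough. So assume that the rounds are equal or consecutive.

\emph{Case $i>k$.} Let $k$ belong to round $m$. We have
\[
D(i,k)=\sum_{j=k}^{i-1}\big(-L_j\ip{g_k}{u_j}-\gamma_j\big).
\]
By Proposition \ref{round}(i), each term from round $m$ is at least $\gamma_j$. If terms from round $m+1$ occur, they come from nonfinal steps. Their sum is then at least $-2\Lambda_{m+1}=-\gamma_N/4$, where $N$ is the final step of round $m$. The term $j=N$ is present in that case, so $D(i,k)\ge\gamma_k/2$.

\emph{Case $i<k$.} Now
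\[
D(i,k)=\sum_{j=i}^{k-1}\big(\gamma_j+L_j\ip{g_k}{u_j}\big).
\]
By Proposition \ref{round}(i), each term from the round of $k$ is at least $\gamma_j$. This settles the case of equal rounds.

Suppose that $i$ is in round $m$, with final step $N$, and that $k$ is in round $m+1$. For $j$ in round $m$ put $\phi_j:=\ip{z_m}{u_j}$, and note that $\phi_N=0$. Since $E_{m+1}\perp V_m$, formula \eqref{grad} gives
\[
\varrho\ip{g_k}{u_j}=\nu\ip{a_m}{u_j}+q\phi_j .
\]
Also $\sum_{j=i}^NL_j\ip{a_m}{u_j}\ge s_m-\Lambda_m>0$. It therefore suffices to prove that
\begin{equation}\label{target}
\sum_{j=i}^N T_j\ge0,\qquad\text{where } T_j:=\tfrac12\gamma_j+qb_j\phi_j/\varrho .
\end{equation}

Let $R_j:=\Theta_N-\Theta_j$ be the angle that remains after step $j$. We first show that
\begin{equation}\label{phi}
\phi_j\ge qR_j/8\qquad\text{whenever }R_j\le3\omega .
\end{equation}
Let $j<l\le N$. Since $g_l\perp u_{l-1}$, we have $|\ip{g_l}{a_m}|\le\|a_m-u_{l-1}\|\le3\omega$. Thus
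\[
\ip{g_l}{z_m}=\ip{g_l}{p_m}+\tfrac12s_m\ip{g_l}{a_m}\ge\frac q2-\frac{9q\omega}{2\kappa}\ge\frac q4 .
\]
By \eqref{turn}, $\phi_{l-1}\cos\theta_l\ge\phi_l+q\theta_l/8$. Backward induction from $\phi_N=0$ proves \eqref{phi}.

If $R_i\le3\omega$, every term in \eqref{target} is nonnegative. Otherwise, take the multiple of $\omega$ that lies in $[\Theta_N-3\omega,\Theta_N-2\omega)$. It belongs to $(\Theta_{l-1},\Theta_l]$ for some $l$ with $i<l\le N$. This step is marked, and it satisfies $R_l\le3\omega$ and $\theta_l+R_l>2\omega$. By \eqref{phi},
\[
T_l\ge\frac{q^2}{16}\,b_l(\theta_l+R_l)\ge\frac{b_l}{Q}\ge\sum_{j=i}^{l-1}b_j .
\]
Since $T_j\ge-b_j$ for $j<l$ and $T_j\ge0$ for $j>l$, inequality \eqref{target} follows.
\end{proof}

We can now prove the main result. Put $c:=q/4$ and $\chi(x):=\sqrt{1+\|x\|^2}-1$.

\begin{theorem}\label{main}
Let $H$ be infinite-dimensional. For every rule of nonnegative type there are a convex, continuously Fr\'echet differentiable function $f:H\to\R$ and a unit vector $x_0$ with the following properties.

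{\rm(a)} The function $f$ is $2$-Lipschitz, $f\ge c\chi$, $f(0)=0$ and $f(x_0)=c$. In particular, $0$ is the unique minimizer, and $\Omega$ lies in the ball of radius $2$ about it.

{\rm(b)} When Algorithm CG starts from $x_0$, every line search has a unique solution, and for all $k$,
\[
\|\nabla f(x_k)\|=1,\qquad f(x_k)-\min f\ge0.99\,\big(f(x_0)-\min f\big).
\]
\end{theorem}

\begin{proof}
Choose each $E_m$ orthogonal to all the earlier spaces $V_l$. Then \eqref{fresh} holds, and the construction gives infinite sequences $x_k$, $f_k$, $g_k$. Put
\[
\varepsilon_k:=\tfrac1{20}\min_{j\le k}\gamma_j,\qquad
h_k(x):=f_k+\ip{g_k}{x-x_k}+\varepsilon_k\chi(x-x_k).
\]
We have $\varepsilon_k\to0$ and $\chi(x_i-x_k)\le3$. Proposition \ref{gaps}, \eqref{support} and \eqref{close} give
\begin{equation}\label{below}
\begin{gathered}
h_k(x_i)+\varepsilon_k\le f_i-\varepsilon_i\quad(i\ne k),\\
c\chi(x_i)+\varepsilon_0\le f_i-\varepsilon_i,\qquad h_k(0)+\varepsilon_k\le-q/8 .
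\end{gathered}
\end{equation}

If every round ends, put $F_{-1}:=c\chi$. If some round never ends, then $x_k$, $f_k$ and $g_k$ all converge. In that case $h_k$ converges pointwise to an affine function $\bar h$, and $\nabla h_k\to\nabla\bar h$ uniformly on $H$; we put $F_{-1}:=M_{\varepsilon_0}(\bar h,c\chi)$. In both cases, \eqref{smax} and \eqref{below} show that $F_{-1}(0)=0$ and $F_{-1}(x_i)\le f_i-\varepsilon_i$ for all $i$. Define
\[
F_k:=M_{\varepsilon_k}(F_{k-1},h_k)\qquad(k\ge0).
\]
These functions are convex, $C^\infty$ and $2$-Lipschitz. They increase with $k$ and vanish at $0$. Their limit $f$ is therefore convex and $2$-Lipschitz, with $f(0)=0$, $f\ge c\chi$, and $f\ge h_k$ for all $k$.

By \eqref{smax} and \eqref{below}, $F_{i-1}(x_i)\le f_i-\varepsilon_i$. Hence $F_i(x_i)=h_i(x_i)=f_i$. The same two formulas show that no later $F_k$ changes this value. Thus $f(x_i)=f_i$ and $g_i\in\partial f(x_i)$.

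Next we prove differentiability. Suppose that
\begin{equation}\label{inactive}
\limsup_{k\to\infty}h_k(x)<f(x).
\end{equation}
All the functions involved are $2$-Lipschitz, so $h_k+\varepsilon_k\le F_{k-1}$ on a fixed ball about $x$ for all large $k$. On that ball $f$ coincides with one of the $F_k$.

Assume first that every round ends. For $h\in V_l$ and $m>l$, formula \eqref{contract} and $h\perp E_m$ give
\[
\max_{J_m}|\ip{h}{\cdot}|\le(1-q^2/10)\max_{J_{m-1}}|\ip{h}{\cdot}| .
\]
The unit vectors $p_m$ lie in the span of the $V_l$, so $p_m\rightharpoonup0$. Since $s_m\ge1.9q$, also $z_m\rightharpoonup0$ and $a_m\rightharpoonup0$. The spaces $E_m$ are mutually orthogonal, so \eqref{grad} gives $g_k\rightharpoonup0$. Hence $\limsup_kh_k(x)\le-q/8$, and \eqref{inactive} holds at every $x$.

Assume now that some round never ends. Then $f\ge\bar h$, and \eqref{inactive} holds unless $f(x)=\bar h(x)$. At such a point every $F_k$ touches its minorant $\bar h$, so $\nabla F_k(x)=\nabla\bar h$. Given $\eta>0$, choose $k$ such that $\|\nabla h_j-\nabla\bar h\|\le\eta$ on $H$ for all $j>k$. Then choose a ball about $x$ on which $\|\nabla F_k-\nabla\bar h\|\le\eta$. Each $\nabla F_j$ is a convex combination of $\nabla F_{j-1}$ and $\nabla h_j$. So $F_j-\bar h$ is $\eta$-Lipschitz on this ball for all $j\ge k$, and so is $f-\bar h$. Since $\eta$ is arbitrary, $f$ is Fr\'echet differentiable at $x$.

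In both cases $f$ is Fr\'echet differentiable everywhere, hence continuously differentiable, and (a) holds.

Finally, $g_{k+1}\perp u_k$. On the line $x_k+\R u_k$ we therefore have
\[
f(x)\ge h_{k+1}(x)=f(x_{k+1})+\varepsilon_{k+1}\chi(x-x_{k+1}),
\]
so $x_{k+1}$ is the only minimizer on that line. By induction, Algorithm CG applied to $f$ presents the rule with exactly the triples we constructed. Assertion (b) now follows from $\|g_k\|=1$ and \eqref{close}.
\end{proof}

\begin{remark}
The function $f$ is uniformly prox-regular and bounded below, and it has exactly one proximal subgradient at each point. Of the hypotheses of \cite[Theorem 3.1]{WH}, only the Lipschitz condition on the subdifferential is not imposed. Without that condition, no rule of nonnegative type can guarantee that the subgradients tend to zero. Nor can any such rule extend Theorem \ref{known} to Hilbert spaces, even for continuously differentiable functions.
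\end{remark}

The following example lists familiar methods to which Theorem \ref{main} applies.

\begin{example}
Steepest descent and the Fletcher--Reeves rule $\beta_k=\|g_k\|^2/\|g_{k-1}\|^2$ are of nonnegative type. Under exact line search the latter coincides with the Dai--Yuan rule. Up to scaling, it also gives the direction of Wolfe's two-vector shortest residual recursion.

The Polak--Ribi\`ere rule
\[
\beta_k=\frac{\ip{g_k}{g_k-g_{k-1}}}{\|g_{k-1}\|^2}
\]
coincides here with the Hestenes--Stiefel rule. It can be negative in general, but for unit gradients it equals $1-\ip{g_k}{g_{k-1}}\ge0$. So it is of nonnegative type as well.

The class is closed under maxima, minima and convex combinations. It is also closed under restarts, that is, under resetting $\beta_k$ to zero according to any deterministic test on the past triples.
\end{example}

Theorem \ref{known} shows that steepest descent does converge for differentiable convex functions on $\R^n$. The next theorem shows how long any rule of nonnegative type may take before it makes progress.

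\begin{theorem}\label{finite}
There are absolute constants $c_1>0$ and $n_0$ such that the following holds for $n\ge n_0$. For every rule of nonnegative type on $\R^n$, there are a convex $C^\infty$ function $f:\R^n\to\R$ and a unit vector $x_0$ that satisfy Theorem {\rm\ref{main}(a)}, and satisfy Theorem {\rm\ref{main}(b)} for all iterates $x_k$ with $k\le e^{c_1n}$.
\end{theorem}

\begin{proof}
Put $\varepsilon:=\delta/(I+3)$, $c_1:=\varepsilon^2/8$ and $K:=\lfloor e^{c_1n}\rfloor$. Steps $0,\dots,K$ use only rounds $m\le K$. We show that subspaces $E_m$ satisfying \eqref{fresh} exist for these rounds.

Fix an orthonormal basis of each of $V_{-1},\dots,V_{m-1}$. Together these bases contain at most $(K+1)(I+3)$ vectors. Choose unit vectors $e_0,\dots,e_I$ one after another. Each is to be orthogonal to $V_{m-1}$ and to its predecessors, and to have inner product at most $\varepsilon$ in absolute value with every basis vector. For large $n$, the orthogonality conditions leave a subspace of dimension at least $n/2$. By \eqref{cap}, a random unit vector of that subspace fails with probability at most
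\[
2(K+1)(I+3)\exp(-n\varepsilon^2/4),
\]
which is less than one for large $n$. So the vectors exist. Their span $E_m$ satisfies \eqref{fresh} by the Cauchy--Schwarz inequality.

Carry out steps $0,\dots,K$. Define $h_k$ and $F_k$ as in the proof of Theorem \ref{main}, with $F_{-1}:=c\chi$, and take $f:=F_K$. This function is $C^\infty$. The arguments for (a), for the interpolation of the triples and for the uniqueness of the line minimizers apply unchanged to $x_0,\dots,x_K$.
\end{proof}

We finish with a rule that uses both signs. It needs no differentiability.

\begin{theorem}\label{positive}
Let $H$ be any Hilbert space, let $f:H\to\R$ be continuous and convex, and let $\Omega$ be bounded. Given numbers $\lambda_k>0$, run Algorithm CG with
\begin{equation}\label{signed}
\beta_k:=\frac{\tau_{k-1}-t_{k-1}}{\tau_k},\qquad \tau_k:=\frac{\lambda_k}{\|g_k\|}.
\end{equation}
Unless the algorithm stops at a minimizer, the following hold for all admissible choices in Step 3.

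{\rm(i)} If $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, then $f(x_k)\to\min f$.

{\rm(ii)} If $f$ is $G$-Lipschitz, some minimizer lies within distance $R>0$ of $x_0$, and $\lambda_0=\dots=\lambda_N=R/\sqrt{N+1}$, then $f(x_N)-\min f\le GR/\sqrt{N+1}$.
\end{theorem}

\begin{proof}
Since $\Omega$ is weakly compact, $f$ has a minimizer $\bar x$. In (ii), take one with $\|x_0-\bar x\|\le R$.

Put $w_{-1}:=x_0$ and $w_k:=x_k+\tau_kd_k$. By \eqref{cg} and \eqref{signed}, $w_k=w_{k-1}-\tau_kg_k$. For $k\ge1$ the vector $w_{k-1}-x_k$ is a multiple of $d_{k-1}$, so $\ip{g_k}{w_{k-1}-x_k}=0$. This also holds for $k=0$. Hence
\[
\|w_k-\bar x\|^2=\|w_{k-1}-\bar x\|^2-2\lambda_k\frac{\ip{g_k}{x_k-\bar x}}{\|g_k\|}+\lambda_k^2,
\]
and summation gives
\begin{equation}\label{regret}
2\sum_{k=0}^N\lambda_k\frac{\ip{g_k}{x_k-\bar x}}{\|g_k\|}\le\|x_0-\bar x\|^2+\sum_{k=0}^N\lambda_k^2 .
\end{equation}

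(i) The values $f(x_k)$ are nonincreasing. Suppose that their limit exceeds $f(\bar x)$. By continuity, $f$ is below that limit on a closed ball of some radius $r>0$ about $\bar x$. The subgradient inequality at $\bar x+rg_k/\|g_k\|$ gives $\ip{g_k}{x_k-\bar x}\ge r\|g_k\|$ for every $k$. This contradicts \eqref{regret} as $N\to\infty$.

(ii) Insert $\ip{g_k}{x_k-\bar x}\ge f(x_N)-f(\bar x)$ and $\|g_k\|\le G$ into \eqref{regret}.
\end{proof}

\begin{remark}
(i) Inequality \eqref{regret} is the classical estimate for the subgradient method \cite{Sh}. A line search toward an auxiliary sequence is used in \cite{NGGD}, and Drori and Taylor \cite{DT} obtained the bound in part (ii) for another method with exact line search. The order $N^{-1/2}$ is optimal in high dimensions \cite{NY}. Theorem \ref{positive} only puts these ideas into the form \eqref{cg}.

(ii) On the functions of Theorems \ref{main} and \ref{finite}, rule \eqref{signed} halves the error within $16/c^2$ iterations, in every dimension. Its coefficient is negative exactly when the line search goes beyond $w_{k-1}$. Replacing $\beta_k$ by $\max\{\beta_k,0\}$ gives a rule of nonnegative type, to which both lower bounds apply. So the safeguard of \cite{Po,GN} destroys the convergence guarantee of this method.
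\end{remark}

\section{Concluding Remarks}

In an infinite-dimensional Hilbert space, a deterministic conjugate gradient method with exact line search can minimize all Lipschitz coercive convex functions only if it uses negative coefficients, and one such method does minimize them all. In $\R^n$, with no bound on the curvature, forbidding negative coefficients raises the worst-case cost of a fixed small accuracy from a constant to at least an exponential in $n$.

The lower bounds have a definite scope. The function depends on the rule, and the constants $c$ and $c_1$ are extremely small. The proofs do not cover randomized coefficients, directions formed from larger bundles of subgradients, or line searches that reject a long step giving little decrease. We also do not know whether, in each fixed dimension, some rule with $\beta_k\ge0$ eventually minimizes every nonsmooth coercive convex function.

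\end{document}
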